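# Identifiability Suffices for Merging Overfitted Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of experts (MoE) fitted with too many experts estimates the density well and the experts poorly. Merging redundant experts along a dendrogram is known to repair this under strong identifiability and in a few Gaussian models, each with its own merging rule and algebraic analysis. We prove that the repair works far more generally. Every real-analytic family with identifiable finite mixtures admits a merging rule whose error is at most a constant times the density error, for almost every true configuration, when the fitted weights are bounded below. The rule depends only on the response family. It serves every number of fitted experts, every analytic gate and every analytic expert network. For Gaussian responses neither the exceptional set nor the bound on the weights is needed, while for Gamma responses both are. We then derive the limit law of the merged maximum likelihood estimator in finite mixtures: it is the efficient normal law plus an independent error. For Gaussian-gated Gaussian MoE models with at least two true experts this error is never degenerate at zero, and one further step that uses no data removes it.

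## 1 Introduction

**Mixture of experts models.** An MoE model [15] describes a response by several experts, weighted by a gate that depends on the covariates. The number $K_0$ of experts is rarely known, so one fits $K>K_0$ of them. The fitted density still converges at nearly the parametric rate, but several fitted experts can gather around one true expert and cancel each other's errors. The cancellation is governed by the partial differential equations that the model satisfies in its parameters [13, 14, 20, 21]. With $M$ Gaussian atoms around one true atom, the locations converge at a rate as slow as $N^{-1/(2\bar r(M))}$, where $\bar r(M)$ is defined by a system of polynomial equations. Even for Gaussian mixtures, the value $\bar r(M)=2M$ was established only recently [30].

**Related work on merging and model selection.** Overfitting followed by merging was used to select the order in [12, 18]. Do et al. [4] introduced the dendrogram of a mixing measure. They showed that merging also restores the fast rate, for strongly identifiable families and for location-scale Gaussians. Their Gaussian rule is the moment-preserving merge of the tracking literature [22]. Thai et al. [23] proposed a version for Gaussian-gated Gaussian MoE (GGMoE) models, and versions for softmax gates followed [5, 24]. These analyses derive the rule from a Taylor expansion of the model at hand. Non-Gaussian, hierarchical and neural models are listed as open directions in [23]. Limit laws for overfitted estimators were obtained in [16] under strong identifiability, which fails for GGMoE models.

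**Main contributions.** We address two questions behind this line of work: when does merging succeed, and is it as good as knowing $K_0$?

1. *Identifiability is enough* (Theorems 1 and 3). Every analytic identifiable response family has coordinates in which adding up the atoms of a node gives an error linear in the density error. The order of cancellation never has to be found. We assume no strong identifiability, no algebraic independence of the experts, and no identifiability of gate or network parameters.
2. *Gaussian responses have no exceptions* (Corollary 4). The bound holds for every true model, with arbitrarily small fitted weights and with multivariate responses.
3. *Merging attains the rate but not the efficiency bound* (Theorem 6). We identify the limit law, prove that moment matching loses efficiency in GGMoE models whenever $K>K_0\ge2$, and give a data-free correction that is efficient.

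We also show that the inverse bound in [23, Theorem 2] fails as stated, and we give a merging rule for which a linear bound holds. No result of [23] is used in the proofs.

Noetherian arguments were used for mixtures by Belkin and Sinha [2], and analytic geometry underlies singular learning theory [28]. Lemma 7 is a standard consequence of the Bautin ideal method [9]. The likelihood expansion follows [6, 11, 17]. The correction is a one-step estimator [25] with the fitted density in place of the data, and is related to efficient model reduction in system identification [26]. The main new ingredient is Theorem 1, which uses the ring of differential operators to separate different experts to all orders at once.

**Organization.** Section 2 defines the models. Section 3 gives the procedure and the results. Section 4 gives three counterexamples, and Section 5 discusses limitations. The proofs are in the supplementary material.

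**Notation.** We write $[K]=\{1,\dots,K\}$, and $\mathrm{TV}$ for the total variation distance. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends neither on the fitted parameter nor on $N$. Analytic means real analytic, and a function on a compact set is analytic if it is so on a neighbourhood of that set. The $n$-jet of a function at a point is its Taylor polynomial of degree $n$ there.

## 2 Background

**Response families.** Let $f(y\mid\theta)$ be probability densities indexed by a connected open set $\Theta\subset\mathbb R^p$. Two conditions are in force throughout.

**Condition A.** There is a linear space $\Psi\ni1$ of bounded measurable functions such that $u_\psi(\theta)=\int\psi f(\cdot\mid\theta)$ is analytic on $\Theta$ for each $\psi\in\Psi$. We put $\mathcal U=\{u_\psi:\psi\in\Psi\}$.

**Condition I.** No nonzero finitely supported signed measure on $\Theta$ annihilates $\mathcal U$.

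Suppose that $f$ is jointly analytic on an open sample space, or analytic in $\theta$ on a countable one. Then Condition A holds with $\Psi$ spanned by $1$ and the bounded functions of compact support. Condition I then says exactly that finite mixtures are identifiable [29]. The Gaussian, Gamma, Poisson and negative binomial families are examples.

Fix a compact set $\Theta_c\subset\Theta$. After enlarging it, we take it to be a finite union of closed boxes with nonempty interior.

**MoE models.** Let $\mathcal X\subset\mathbb R^D$ be a closed box with uniform probability measure $\mu$. Let $\{\eta(\cdot;a):a\in\mathcal A\}$ be a class of experts, where $\mathcal A$ is compact and $\eta:\mathcal X\times\mathcal A\to\Theta_c$ is analytic. The true conditional density is
$$p_0(y\mid x)=\sum_{k=1}^{K_0}w_k^0(x)\,f(y\mid\eta_k^0(x)).$$
The gates $w_k^0$ are positive and analytic, and the $\eta_k^0=\eta(\cdot;a_k^0)$ are distinct functions. The fitted model is
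$$p_\xi(y\mid x)=\sum_{l=1}^{K}w_l(x;\xi)\,f(y\mid\eta_l(x;\xi)),\qquad w_l(x;\xi)=\pi_l(\xi)\,g_l(x;\xi).$$
Here $\xi$ ranges over a compact semianalytic set $\Xi$, such as a product of boxes and simplices. The functions $\pi_l\ge0$, $g_l>0$ and $\eta_l\in\Theta_c$ are analytic, and $\sum_lw_l=1$. This includes Gaussian, softmax and hierarchical gates, and networks of any depth with analytic activations. The density error is
$$V(\xi)=\int \mathrm{TV}\big(p_\xi(\cdot\mid x),p_0(\cdot\mid x)\big)\,d\mu(x).$$
If the covariates have a density bounded below on $\mathcal X$, then $V$ is at most a constant times the total variation distance between the joint laws.

**Finite mixtures and GGMoE models.** We also allow $\mathcal X$ to be a single point, with $\mathcal A=\Theta_c$ and $\eta(a)=a$. Then $\xi$ is a mixing measure $G=\sum_l\pi_l\delta_{\theta_l}$ and $V=\mathrm{TV}(p_G,p_0)$. The joint GGMoE model of [23] is of this kind. Its observation is the pair $z=(x,y)$, and its kernel
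$$\mathcal N(x\mid c,\Gamma)\,\mathcal N(y\mid ax+b,\sigma)$$
is a general Gaussian density in $z$.

## 3 Dendrograms for Analytic Mixtures of Experts

### 3.1 Merging of Experts and Construction of the Dendrogram

The procedure takes an analytic map $U:\Theta\to\mathbb R^m$, which we call the merging coordinates. A node is a set $A\subset[K]$ of fitted experts. Put
$$W_A=\sum_{l\in A}w_l,\qquad \bar\eta_A=\frac1{W_A}\sum_{l\in A}w_l\eta_l,\qquad M_A=\sum_{l\in A}w_l\,U(\eta_l).$$
All three are functions of $x$. Nodes are compared by Ward's dissimilarity [27], as in [4], averaged over the covariates:
$$\mathsf d(A,A')=\int\frac{W_AW_{A'}}{W_A+W_{A'}}\,\|\bar\eta_A-\bar\eta_{A'}\|^2\,d\mu .$$

**Algorithm 1.**

1. Discard the experts with $\pi_l=0$, and make each remaining expert a node.
2. Repeatedly unite the two nodes of least dissimilarity. The height $\mathsf h^{(\kappa)}$ is that dissimilarity when there are $\kappa$ nodes.
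3. Represent a node $A$ by the gate $\hat w_A$ and expert $\hat\eta_A=\eta(\cdot;\hat a_A)$ that attain
$$\min_{a\in\mathcal A}\int\min_{0\le w\le2}\big\|M_A(x)-w\,U(\eta(x;a))\big\|^2\,d\mu(x).$$

Step 3 treats each node separately and uses no data. For a finite mixture, a node is summarized by the single vector $M_A$, and merging adds these vectors.

### 3.2 Characterizing the Merging Coordinates

Let $\mathcal V$ be a subspace of $\mathcal U$. We use three notions.

- A tuple of distinct points $\theta_1,\dots,\theta_k$ is **$\mathcal V$-free** if jets can be prescribed independently at these points. That is, for all $n$ and all $u_1,\dots,u_k\in\mathcal V$, some $u\in\mathcal V$ has the $n$-jet of $u_j$ at $\theta_j$ for every $j$.
- The map $U$ is **compatible** with $\mathcal V$ if every jet of each coordinate of $U$ is the jet of a member of $\mathcal V$. For $\mathcal V=\mathcal U$, this says that $U$ satisfies every linear differential relation that the members of $\mathcal U$ share.
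- A point $\theta\in\Theta_c$ is **regular** if the matrix $(U,\partial_1U,\dots,\partial_pU)(\theta)$ has rank $p+1$, and $U(\theta')$ is not a positive multiple of $U(\theta)$ for any other $\theta'\in\Theta_c$.

**Theorem 1.** *There exist a subspace $\mathcal V\subset\mathcal U$ of finite codimension, a map $U$ with coordinates in $\mathcal V$ and finitely many zeros in $\Theta_c$, and Lebesgue null sets $\mathcal E_k\subset\Theta_c^k$, $k\ge1$, with the following property. Every tuple in $\Theta_c^k\setminus\mathcal E_k$ is $\mathcal V$-free and consists of regular points.*

These objects depend only on the response family and on $\Theta_c$. The next inverse bound explains why freeness matters. Atoms within one group may cancel to any order, but different groups cannot cancel each other.

**Theorem 2.** *Let $(\theta_1,\dots,\theta_k)$ be $\mathcal V$-free, let $U$ be compatible with $\mathcal V$, and let $M\ge1$. There exist $C,\delta>0$ and $v_1,\dots,v_s\in\mathcal V$ such that*
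$$\sum_{j=1}^k\Big\|\int U\,d\nu_j\Big\|\le C\max_{i\le s}\Big|\int v_i\,d(\nu_1+\dots+\nu_k)\Big|$$
*whenever each $\nu_j$ is a signed measure with at most $M$ atoms, all within distance $\delta$ of $\theta_j$.*

### 3.3 Convergence of the Merged Experts

We consider two settings.

**(G) Any response family.** The map $U$ is that of Theorem 1. The weights satisfy $\pi_l\ge c_0>0$ on $\Xi$, as is also assumed in the proofs of [23]. For at least one $x_0\in\mathcal X$, the tuple $(\eta_k^0(x_0))_{k\le K_0}$ lies outside $\mathcal E_{K_0}$.

**(F) Families that are free everywhere.** Every tuple of distinct points is $\mathcal U$-free, and $U=(1,u)$ is compatible with $\mathcal U$, where $u$ is an injective immersion. Nothing more is assumed about the weights or the true model.

**Theorem 3.** *In setting (G) or (F), there exist $C,c,\varepsilon_0>0$ such that the following holds for every $\xi\in\Xi$ with $V(\xi)\le\varepsilon_0$. The nodes at level $K_0$ can be labelled $A_1,\dots,A_{K_0}$ so that, for all $k$ and all $x\in\mathcal X$,*
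$$\big\|M_{A_k}-w_k^0\,U(\eta_k^0)\big\|+\big\|\hat\eta_{A_k}-\eta_k^0\big\|+\|U(\eta_k^0)\|\,\big|\hat w_{A_k}-w_k^0\big|\le C\,V(\xi).\tag{1}$$
*Moreover, $\mathsf h^{(\kappa)}\le C\,V(\xi)^c$ for $\kappa>K_0$, and $\mathsf h^{(K_0)}\ge1/C$ if $K_0\ge2$.*

In (G), the factor $\|U(\eta_k^0)\|$ is bounded below unless the true expert passes through one of finitely many points. In (F) it is at least one, and the summed gate $W_{A_k}$, which is the first coordinate of $M_{A_k}$, obeys the same bound. If $a\mapsto\eta(\cdot;a)$ is injective with injective derivative at $a_k^0$, then (1) also gives $\|\hat a_{A_k}-a_k^0\|\lesssim V(\xi)$.

**Corollary 4.** *The Gaussian family $\mathcal N(m,\Sigma)$, in any dimension, satisfies (F) with $U=(1,m,\Sigma+mm^\top)$. Theorem 3 therefore holds for every analytic gate, every analytic class of Gaussian experts and every true model.*

For the joint GGMoE model, these coordinates give moment matching in $z$. Write $\lambda_l$ for the normalized weights in a node and $\bar y_l=a_lc_l+b_l$. The weights add, and
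$$c_*=\sum\lambda_lc_l,\qquad \bar y_*=\sum\lambda_l\bar y_l,\qquad \Gamma_*=\sum\lambda_l\big(\Gamma_l+(c_l-c_*)(c_l-c_*)^\top\big),$$
$$a_*=\sum\lambda_l\big(a_l\Gamma_l+(\bar y_l-\bar y_*)(c_l-c_*)^\top\big)\Gamma_*^{-1},\qquad b_*=\bar y_*-a_*c_*,\tag{2}$$
$$\sigma_*=\sum\lambda_l\big(\sigma_l+a_l\Gamma_la_l^\top+(\bar y_l-\bar y_*)^2\big)-a_*\Gamma_*a_*^\top .$$
This is the rule of [4, 22] applied to the joint law.

### 3.4 Model Selection and the Cost of Overfitting

Let $\hat K_N$ be the largest $\kappa$ with $\mathsf h^{(\kappa)}>1/\log N$, and let $\hat K_N=1$ if there is none. The following is immediate from Theorem 3.

**Corollary 5.** *In setting (G) or (F), suppose that $V(\hat\xi_N)=O_P(\varepsilon_N)$, where $\varepsilon_N=O(N^{-b})$ for some $b>0$. Then $\mathbb P(\hat K_N=K_0)\to1$, and the errors in (1) are $O_P(\varepsilon_N)$ uniformly on $\mathcal X$.*

For maximum likelihood in the Gaussian-gated and softmax-gated models with linear experts, one can take $\varepsilon_N=(\log N/N)^{1/2}$ [21, 20].

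We now turn to the exact asymptotics for finite mixtures, which include the joint GGMoE model. Let the true atoms $\theta_k^0$ be interior to $\Theta_c$, with weights $\pi_k^0$. Given an i.i.d. sample $Y_1,\dots,Y_N$ from $p_0$, let $\hat G_N$ maximize the likelihood over $K\ge K_0$ atoms in $\Theta_c$, not necessarily distinct. The weights are constrained to be at least $c_0$, where $0<Kc_0<\min_k\pi_k^0$.

**Condition L.** The estimator is consistent, meaning $\mathrm{TV}(p_{\hat G_N},p_0)\to0$ in probability. The kernel is positive and smooth in $\theta$. For each $n$ there is a neighbourhood $O$ of the true atoms such that
$$\sup_{\theta\in O,\,|\alpha|\le n}\frac{|\partial^\alpha f(\cdot\mid\theta)|}{p_0}\in L^2(P_0),\qquad \sup_{\theta\in O}\|\nabla\log f(\cdot\mid\theta)\|\in L^4(P_0).$$

Let $\gamma=(\pi_1,\dots,\pi_{K_0-1},\theta_1,\dots,\theta_{K_0})$ parametrize the exact-fitted model, with score $s_\gamma$, information $\mathcal I(\gamma)$ and true value $\gamma_0$. Let $\hat\gamma_N$ be the output of Algorithm 1 at level $\hat K_N$, with its weights normalized and its labels matched to the truth. Define
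$$\tilde\gamma_N=\hat\gamma_N+\mathcal I(\hat\gamma_N)^{-1}\int s_{\hat\gamma_N}\,p_{\hat G_N}.\tag{3}$$
This is a function of the overfitted mixing measure alone.

**Theorem 6.** *Assume (G) or (F), and Condition L. Then $\mathcal I=\mathcal I(\gamma_0)$ is nonsingular, and the following hold.*

*(a) $\sqrt N(\hat\gamma_N-\gamma_0)$ converges in law to $\mathsf N+\Delta$. Here $\mathsf N\sim\mathcal N(0,\mathcal I^{-1})$, and $\Delta$, which is given by (9), is independent of $\mathsf N$.*

*(b) The corrected estimator is efficient:*
$$\sqrt N(\tilde\gamma_N-\gamma_0)=\mathcal I^{-1}N^{-1/2}\sum_{i=1}^Ns_{\gamma_0}(Y_i)+o_P(1).$$

*(c) For Gaussian mixtures and GGMoE models merged by moment matching, all the assumptions hold. If $K>K_0\ge2$, then $\mathbb P(\Delta\ne0)>0$.*

Thus merging attains the rate $N^{-1/2}$ with no logarithmic factor. In case (c), its limit law has mean square $\operatorname{tr}\mathcal I^{-1}+\mathbb E\|\Delta\|^2$, strictly more than if $K_0$ had been known. After the correction (3), overfitting costs nothing to first order.

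## 4 Counterexamples

**Incompatible coordinates.** The rule of [23] sets $a_*=\sum\lambda_l\big(a_l+(b_l-b_*)(c_l-c_*)^\top\big)$. Take $D=K_0=1$, with true parameters $c=a=b=0$, $\sigma=1$ and $\Gamma\ne1$. Let $G_t$ give weight $1/2$ to each of the Gaussians with means $\pm(t,t)$ and covariance $\operatorname{diag}(\Gamma,1)-t^2\mathbf 1\mathbf 1^\top$. The heat equation cancels the second-order terms and symmetry cancels the odd ones, so $V=O(t^4)$.

The two atoms have $a_l=-t^2/(\Gamma-t^2)$, $c_l=\pm t$ and $b_l=\pm t(1-a_l)$. Hence
$$a_*=t^2(1-\Gamma^{-1})+O(t^4).$$
The quantity $|a_*|$ is one of the terms of the Voronoi loss in [23], so the inverse bound of [23, Theorem 2] fails. Rule (2) returns the true parameters exactly in this example.

**The exceptional set is needed.** Let $f_{\alpha,\beta}$ be the Gamma density with shape $\alpha$ and rate $\beta$, and let $p_0=\frac12f_{1,1}+\frac12f_{3,1}$. Consider
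$$p_t=\frac{f_{1,1-t}}{4(1-t)}+\frac{f_{1,1+t}}{4(1+t)}+\Big(1-\frac1{2(1-t^2)}\Big)f_{3,1}.$$
The first two terms sum to $\frac12e^{-y}\cosh(ty)=\frac12f_{1,1}+\frac12t^2f_{3,1}+O(t^4)$ in $L^1$, so $V=O(t^4)$. The third atom is not merged, and its weight is wrong by about $t^2/2$. No rule that leaves an unmerged atom unchanged has error $O(V)$ here, although all weights are bounded below.

**The bound on the weights is needed.** In $L^1$,
$$f_{\alpha,\beta}=(1+t)^{-\alpha}f_{\alpha,\beta(1+t)}+\big(1-(1+t)^{-\alpha}\big)f_{\alpha+1,\beta}+O(t^2).$$
Make this substitution in the first component of a two-component mixture whose second atom is at distance less than one from $(\alpha+1,\beta)$. Then $V=O(t^2)$. The dendrogram joins the light atom to the second component, and leaves the first with an error of order $t$. This happens on an open set of true models.

## 5 Conclusion, Limitations and Perspectives

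Fast estimation by merging does not depend on the particular polynomial system of a model. For almost every true configuration it follows from analyticity and identifiability, once the merging coordinates obey the right differential equations. In GGMoE models merging alone loses efficiency, but the overfitted mixing measure retains what is needed to recover it.

The results are pointwise in the true model and have $K$ fixed. The constants are not explicit, and for a general family neither is $U$. For network experts, Step 3 of Algorithm 1 is a nonconvex least-squares problem, although it involves one expert at a time. ReLU networks and top-$k$ gates are not analytic, and categorical responses violate Condition I, so these cases are not covered. A limit law for conditional likelihoods with general gates also remains open.

---

# Supplementary Materials

## A From Theoretical Challenges to Technical Contributions

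Earlier inverse bounds control the individual atoms of a group, which requires knowing how far they can cancel. Merging needs less: it is enough that the error of one group cannot be hidden by the errors of the others.

The proof has three parts. The Artin–Rees lemma shows that the leading error of a group is determined by a jet of some finite order, which we never compute. Noetherianity of the ring of differential operators shows that jets at generic points are independent, after passing to a subspace of finite codimension. For MoE models, we apply these two facts for each $x$ in a small ball, and analyticity carries the bound to all of $\mathcal X$.

## B Recap of Facts from Algebra and Analytic Geometry

**Fact 1** ([1, Chapter 10], [19]). The ring $R$ of germs of analytic functions at a point is a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal and $I$ any ideal. Then $I\cap\mathfrak m^n\subset\mathfrak mI$ for all large $n$ (Artin–Rees), and $\bigcap_n(I+\mathfrak m^n)=I$ (Krull).

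**Fact 2** ([10]). The ring of germs of analytic functions along a compact semianalytic set $L$ is Noetherian. In particular, any family of analytic functions on $L$ has a finite subfamily with the same common zeros in $L$.

**Fact 3** (Łojasiewicz; see [3]). If $\varphi$ and $\rho$ are analytic on a compact semianalytic set, and $\varphi$ vanishes wherever $\rho$ does on that set, then $|\varphi|\le C|\rho|^c$ there for some $C,c>0$.

**Fact 4** ([6]). If $\mathcal M$ is semialgebraic and contains $0$, then $t^{-1}\mathcal M$ converges as $t\downarrow0$ to a closed cone $T$, in the sense of Painlevé and Kuratowski.

A closed set has a unique nearest point to almost every point, because its distance function is almost everywhere differentiable [7].

**Lemma 7.** *Let $F(\xi,x)$ be analytic on $L\times\mathcal X$, where $L$ is compact, and let $B\subset\mathcal X$ be a ball. Then $\sup_{x\in\mathcal X}|F(\xi,x)|\le C\int_B|F(\xi,x)|\,d\mu$ for all $\xi\in L$.*

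*Proof.* Fix $\xi_0\in L$. In the ring $R$ of germs at $\xi_0$, let $I$ be the ideal generated by the functions $\int_B\chi(x)F(\cdot,x)\,d\mu$ with $|\chi|\le1$. Finitely many of them, $c_1,\dots,c_s$, generate $I$.

The class of $F(\cdot,x)$ in the finite-dimensional space $R/(I+\mathfrak m^n)$ is analytic in $x$. Its integral over $B$ against every $\chi$ is zero. So it vanishes on $B$, and hence near all of $\mathcal X$. Thus every $x$-derivative of $F$ at any $x_1\in\mathcal X$ lies in $I+\mathfrak m^n$.

In the ring $(R',\mathfrak m')$ of germs at $(\xi_0,x_1)$, this gives $F\in IR'+\mathfrak m'^n$ for all $n$. Fact 1 yields $F\in IR'$. Therefore $|F|\lesssim\max_i|c_i|\le\int_B|F|\,d\mu$ near $(\xi_0,x_1)$. Compactness completes the proof. ∎

When $\mathcal X$ is a point, we take $B=\mathcal X$ throughout.

## C Proofs of Main Results

### C.1 Proof of Theorem 1

**Step 1: Choice of $\mathcal V$.** Since $\Theta$ is connected, its analytic functions form an integral domain. Let $\mathcal K$ be the field of fractions, and let $\mathcal D$ be the ring of linear differential operators with coefficients in $\mathcal K$. Filtered by order, $\mathcal D$ has a polynomial ring over $\mathcal K$ as its graded ring. It is therefore left Noetherian [8].

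For a subspace $\mathcal V\subset\mathcal U$, the set $\operatorname{Ann}\mathcal V=\{P\in\mathcal D:Pu=0\text{ for all }u\in\mathcal V\}$ is a left ideal. Among subspaces of finite codimension, choose $\mathcal V$ so that this ideal is maximal. Then
$$\operatorname{Ann}\mathcal V'=\operatorname{Ann}\mathcal V\quad\text{for every }\mathcal V'\subset\mathcal V\text{ of finite codimension}.\tag{4}$$

**Step 2: Almost every tuple is free.** Fix $n$ and write $Ju=(\partial^\alpha u)_{|\alpha|\le n}$. The $\mathcal K$-linear relations satisfied by all the vectors $Ju$, $u\in\mathcal V'$, are exactly the operators of order at most $n$ in $\operatorname{Ann}\mathcal V'$. By (4), these vectors span a $\mathcal K$-space whose dimension $r$ does not depend on $\mathcal V'$. Taking minors gives two consequences.

- For every $\theta$, the real vector space $J\mathcal V(\theta)=\{Ju(\theta):u\in\mathcal V\}$ has dimension at most $r$.
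- For every $\mathcal V'$ as in (4), there is a point $\theta$ with $\dim J\mathcal V'(\theta)=r$.

Choose points $\theta_1,\dots,\theta_k$ in turn. To choose $\theta_j$, apply the second statement to
$$\mathcal V'=\{u\in\mathcal V:Ju(\theta_i)=0\text{ for all }i<j\}.$$
The map $u\mapsto(Ju(\theta_1),\dots,Ju(\theta_k))$ on $\mathcal V$ then has rank $kr$. Hence some $kr\times kr$ minor of this map, viewed as a function of the tuple, is a nonzero analytic function $D_{n,k}$ on $\Theta^k$.

Wherever $D_{n,k}\ne0$, the first statement shows that the map is onto $\bigoplus_jJ\mathcal V(\theta_j)$. So every tuple of distinct points outside the null set $\bigcup_n\{D_{n,k}=0\}$ is $\mathcal V$-free.

**Step 3: Choice of $U$.** By Condition I, the finitely supported signed measures that annihilate $\mathcal V$ embed in the dual of $\mathcal U/\mathcal V$. They form a finite-dimensional space, so they are all supported on one finite set $S_0$.

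Apply Fact 2 on $\Theta_c^2$ to the functions $u(\theta)v(\theta')-v(\theta)u(\theta')$, with $u,v\in\mathcal V$. Let $U$ list the members of $\mathcal V$ that occur in the resulting finite subfamily. If $\theta\ne\theta'$ in $\Theta_c$ and the vectors $U(\theta),U(\theta')$ are linearly dependent, then all these functions vanish at $(\theta,\theta')$. So some nonzero measure $\alpha\delta_\theta+\beta\delta_{\theta'}$ annihilates $\mathcal V$.

This is impossible if both points lie outside $S_0$. In particular, $U$ has no zero in $\Theta_c\setminus S_0$. If only $\theta$ lies outside $S_0$, then $\alpha=0$ and $U(\theta')=0$. Thus, for $\theta\in\Theta_c\setminus S_0$, no other value $U(\theta')$ is a nonzero multiple of $U(\theta)$.

Take a small ball in $\Theta_c\setminus S_0$ on which some coordinate $U_i$ does not vanish. The map $U/U_i$ is injective on this ball, so its derivative has rank $p$ somewhere, by the constant rank theorem. At such a point $(U,\partial_1U,\dots,\partial_pU)$ has rank $p+1$. By analyticity it has this rank almost everywhere, and almost every point is regular.

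Let $\mathcal E_k$ consist of the tuples that have a repeated entry, have a non-regular entry, or are zeros of some $D_{n,k}$. ∎

### C.2 Proof of Theorem 2

Write $\nu_j=\sum_{i\le M}t_{ji}\delta_{\theta_j+z_{ji}}$. Both sides of the inequality are homogeneous in the weights, so it suffices to work near $(t,z)=0$. For an analytic function $v$, let
$$F_{j,v}=\int v\,d\nu_j=\sum_it_{ji}\,v(\theta_j+z_{ji}),$$
viewed as a germ at $0$.

Let $I_j$ be the ideal generated by the $F_{j,v}$ with $v\in\mathcal V$. By Fact 1, there is a finite set $\mathcal G\subset\mathcal V$ such that the $F_{j,g}$, $g\in\mathcal G$, generate $I_j$ for every $j$. There is also an $n$ with $I_j\cap\mathfrak m^n\subset\mathfrak mI_j$ for every $j$. Put $\rho=\max_{j,g}|F_{j,g}|$.

If $v\in\mathcal V$ has zero $n$-jet at $\theta_j$, then $F_{j,v}\in I_j\cap\mathfrak m^n\subset\mathfrak mI_j$. Hence
$$|F_{j,v}|\lesssim\|(t,z)\|\,\rho\quad\text{near }0.\tag{5}$$
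By freeness, choose $v_{j,g}\in\mathcal V$ with the $n$-jet of $g$ at $\theta_j$ and zero $n$-jets at the other points. Apply (5) to $v_{j,g}-g$ at $\theta_j$, and to $v_{j,g}$ at the other points. This gives
$$\int v_{j,g}\,d(\nu_1+\dots+\nu_k)=F_{j,g}+O\big(\|(t,z)\|\,\rho\big).$$
There are finitely many pairs $(j,g)$. For small $(t,z)$ we can therefore absorb the error terms, and obtain
$$\rho\le2\max_{j,g}\Big|\int v_{j,g}\,d(\nu_1+\dots+\nu_k)\Big|.$$

Finally, let $u$ be a coordinate of $U$. Compatibility gives $F_{j,u}\in I_j+\mathfrak m^{n'}$ for every $n'$. By Fact 1, $F_{j,u}\in I_j$, so $|F_{j,u}|\lesssim\rho$ near $0$. ∎

### C.3 Proof of Theorem 3

**Step 1: Exact fits.** For $u\in\mathcal U$, put
$$F_u(\xi,x)=\sum_lw_l\,u(\eta_l)-\sum_kw_k^0\,u(\eta_k^0).$$
If $u=u_\psi$, then
$$|F_u(\xi,x)|\le2\|\psi\|_\infty\,\mathrm{TV}\big(p_\xi(\cdot\mid x),p_0(\cdot\mid x)\big).\tag{6}$$
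Call $\xi$ exact if $F_u(\xi,\cdot)=0$ for every $u$. By Condition I, the fitted and true mixing measures then agree at every $x$. Distinct analytic functions differ almost everywhere. So each fitted expert with $\pi_l>0$ equals some $\eta_k^0$ as a function, and the gates of the experts equal to $\eta_k^0$ sum to $w_k^0$.

The analytic function
$$\varphi(\xi)=\sum_l\pi_l\prod_k\|\eta_l-\eta_k^0\|^2_{L^2(\mu)}$$
therefore vanishes at exact points. By Fact 2, the exact points are the common zeros of finitely many functions $\int\chi F_u(\cdot,x)\,d\mu$ with $\chi$ bounded. Apply Fact 3 to the sum of their squares and use (6). For some $c\in(0,1]$,
$$\varphi(\xi)\le C\,V(\xi)^c\quad\text{on }\Xi.\tag{7}$$

If the theorem failed with this $c$, it would fail with constants tending to infinity along a sequence with $V\to0$. It therefore suffices to prove the bounds along a subsequence of any such sequence. We may assume that $\xi\to\xi_*$, which is exact by (6). We may also assume that the discarded experts and the order of the merges do not change along the sequence.

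Let $B_k$ be the set of $l$ with $\eta_l(\cdot;\xi_*)=\eta_k^0$, and let $B_0$ contain the remaining indices. In setting (G), $B_0$ is empty.

**Step 2: Each group is accurate.** In (G), take $x_0$ from the hypothesis. In (F), take $x_0$ at which the distinct limiting experts have distinct values. In both cases these values form a free tuple.

Choose a small ball $B\subset\mathcal X$ near $x_0$. For $x\in B$, and far enough along the sequence, Theorem 2 applies with $M=K+1$ to the measures
$$\nu_k=\sum_{l\in B_k}w_l(x)\,\delta_{\eta_l(x)}-w_k^0(x)\,\delta_{\eta_k^0(x)},$$
together with one positive measure for each distinct limiting expert in $B_0$. In (F), the first coordinate of $U$ gives the mass of these positive measures. Using (6), we obtain
$$\sum_k\big\|M_{B_k}(x)-w_k^0(x)U(\eta_k^0(x))\big\|+W_{B_0}(x)\lesssim\mathrm{TV}\big(p_\xi(\cdot\mid x),p_0(\cdot\mid x)\big),\qquad x\in B.$$
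Integrate over $B$ and apply Lemma 7. Since $w_l\asymp\pi_l$ uniformly,
$$\sup_{\mathcal X}\big\|M_{B_k}-w_k^0U(\eta_k^0)\big\|\lesssim V,\qquad\sum_{l\in B_0}\pi_l\lesssim V.\tag{8}$$

**Step 3: The dendrogram finds the groups.** Along a further subsequence, each expert is either *light*, meaning $\pi_l=O(V)$, or *heavy*, meaning $V=o(\pi_l)$. All members of $B_0$ are light, and every $B_k$ with $k\ge1$ has a heavy member.

Call a node light if all its members are light. Say that it has type $k$ if it has heavy members and they all lie in $B_k$. A node of type $k$ satisfies $\bar\eta_A\to\eta_k^0$ uniformly. Write $\pi_A=\sum_{l\in A}\pi_l$.

Suppose there are more than $K_0$ nodes, each of which is light or has a type. Let $A$ and $A'$ have different types, with $\pi_A\le\pi_{A'}$. Then $\mathsf d(A,A')\gtrsim\pi_A$. Some other pair has dissimilarity $o(\pi_A)$, by one of three cases.

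- If there is a light node, any pair containing it has dissimilarity $O(V)=o(\pi_A)$.
- If another node has the type of $A$, its dissimilarity from $A$ is $o(\pi_A)$.
- Otherwise $A$ contains all the heavy experts of its group, so $\pi_A$ is bounded below. Two of the nodes must share a type, and their dissimilarity is $o(1)$.

So $A$ and $A'$ are not merged. By induction, level $K_0$ has exactly one node $A_k$ of each type, and $A_k$ differs from $B_k$ only by light experts. With (8), this bounds the first term of (1). It also shows that $\mathsf h^{(K_0)}$ is bounded below when $K_0\ge2$.

Each merge increases the total within-node sum of squares by exactly its height. Hence, by (7),
$$\sum_{\kappa>K_0}\mathsf h^{(\kappa)}=\sum_k\sum_{l\in A_k}\int w_l\|\eta_l-\bar\eta_{A_k}\|^2d\mu\le\sum_k\sum_{l\in A_k}\int w_l\|\eta_l-\eta_k^0\|^2d\mu\lesssim V+\varphi\lesssim V^c.$$

**Step 4: The merged expert and gate.** Drop the subscript $A_k$. The pair $(w_k^0,a_k^0)$ is a competitor in Step 3 of Algorithm 1, so
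$$\big\|\hat w\,U(\hat\eta)-w_k^0\,U(\eta_k^0)\big\|_{L^2(\mu)}\lesssim V.$$
The point $\theta^0=\eta_k^0(x_0)$ is regular in both settings. We claim that
$$\|\theta'-\theta\|\lesssim\|w'U(\theta')-wU(\theta)\|$$
for $\theta$ near $\theta^0$, $w\in[\min w_k^0,1]$ and $(w',\theta')\in[0,2]\times\Theta_c$. Otherwise there is a convergent sequence with $\theta\to\theta^0$ along which the ratio of the right side to the left tends to zero. Regularity forces $(w',\theta')$ and $(w,\theta)$ to have the same limit. The map $(w,\theta)\mapsto wU(\theta)$ is an immersion at that limit, which is a contradiction.

After shrinking $B$, the claim gives $\int_B\|\hat\eta-\eta_k^0\|\,d\mu\lesssim V$. Lemma 7, applied to $\eta(x;a)-\eta_k^0(x)$, gives $\sup_{\mathcal X}\|\hat\eta-\eta_k^0\|\lesssim V$.

Finally, $\hat w(x)$ is a pointwise minimizer, so
$$\|M-\hat wU(\hat\eta)\|\le\|M-w_k^0U(\hat\eta)\|\lesssim V\quad\text{for every }x.$$
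Thus $|\hat w-w_k^0|\,\|U(\hat\eta)\|\lesssim V$. Replacing $U(\hat\eta)$ by $U(\eta_k^0)$ changes the left side by $O(V)$. ∎

### C.4 Proof of Corollary 4

Suppose a tuple of distinct Gaussian parameters is not $\mathcal U$-free. By duality, there are differential operators $P_j$ with $\sum_j(P_jf)(\cdot\mid\theta_j)=0$, and not all terms are zero. Each term has the form $Q_je^{q_j}$, where $Q_j$ and $q_j$ are polynomials and the differences $q_i-q_j$ are nonconstant.

Restrict to a line on which these differences remain nonconstant and the nonzero $Q_j$ remain nonzero. One term then dominates all the others at $+\infty$, which is a contradiction.

The coordinates of $U$ are expectations of polynomials $\psi$. By dominated convergence, their jets are limits of the jets of $u_{\psi1\{\|y\|\le R\}}$ as $R\to\infty$. The $n$-jets of members of $\mathcal U$ at a point form a finite-dimensional, hence closed, space. So $U$ is compatible with $\mathcal U$. The map $(m,\Sigma)\mapsto(m,\Sigma+mm^\top)$ is an injective immersion. ∎

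### C.5 Proof of Theorem 6

Norms and inner products of functions are those of $L^2(P_0)$. Put $r_G=p_G/p_0-1$ and $s=s_{\gamma_0}$.

**Step 1: Reduction to finite dimension.** Let $\delta(G)$ be the largest distance from an atom of $G$ to the set of true atoms. Since the weights are bounded below, (7) gives $\delta(G)^L\lesssim V\le\|r_G\|$ for some $L$.

Fix an integer $n\ge\max(3L,4)$. Let $H$ be the space of mean-zero functions in the span of the $\partial^\alpha f(\cdot\mid\theta_k^0)/p_0$, with $|\alpha|\le n$ and $k\le K_0$. Expand each atom to order $n$ about the nearest true atom. For $\delta(G)\le\delta_0$ small, Condition L gives
$$r_G=h_G+e_G,\qquad h_G\in H,\qquad|e_G|\lesssim\delta(G)^{n+1}E\lesssim\delta(G)\,\|r_G\|^3E,$$
for a fixed $E\in L^2(P_0)$. Here $h_G$ has mean zero because $\int\partial^\alpha f=0$ for $\alpha\ne0$. After decreasing $\delta_0$, we have $\|h_G\|\asymp\|r_G\|$.

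For each assignment of atoms to true atoms, $h_G$ is a polynomial in the weights and the atoms. So $\mathcal M=\{h_G:\delta(G)\le\delta_0\}$ is semialgebraic. Let $T$ be its cone from Fact 4.

**Step 2: The likelihood.** Define $Z_N\in H$ by $\langle Z_N,h\rangle=N^{-1/2}\sum_ih(Y_i)$ for $h\in H$. It converges in law to a standard Gaussian vector $Z$ on $H$. Write $\hat r$ and $\hat h$ for $r_{\hat G_N}$ and $h_{\hat G_N}$. Consistency and Condition I give $\|\hat r\|\to0$ in probability.

Let $t_-$ denote the negative part of $t$. The inequality $\log(1+t)\le t-\frac12t_-^2$ and the definition of $\hat G_N$ give
$$\tfrac12\sum_i\hat r_-(Y_i)^2\le\sum_i\hat r(Y_i)=\sqrt N\langle Z_N,\hat h\rangle+O_P(N\|\hat r\|^3).$$
Every unit vector of $H$ has a nonzero negative part. By compactness of the unit sphere and the uniform law of large numbers, the left side is at least a constant times $N\|\hat r\|^2$, with probability tending to one. Hence $\|\hat r\|=O_P(N^{-1/2})$. In particular, $\mathbb P(\hat K_N=K_0)\to1$ by Corollary 5.

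Fix $R>0$. Uniformly over $\|r_G\|\le R/\sqrt N$, square integrability gives $\max_i|r_G(Y_i)|=o_P(1)$. Therefore
$$\sum_i\log(1+r_G(Y_i))=\langle Z_N,\sqrt Nh_G\rangle-\tfrac12\|\sqrt Nh_G\|^2+o_P(1).$$
So $\sqrt N\hat h$ minimizes the squared distance to $Z_N$ over $\sqrt N\mathcal M$, up to $o_P(1)$. These sets converge to $T$, and $Z$ almost surely has a unique nearest point $\Pi_TZ$ in $T$. By Skorokhod representation,
$$\sqrt N\hat h=\Pi_TZ_N+o_P(1).$$

**Step 3: The cone splits.** Let $S\subset H$ be the span of the coordinates of $s$. We show that $T+S=T$. Suppose $h_{G_t}/t\to h$ as $t\downarrow0$, and fix a direction $v$ in the parameter $\gamma$.

Move all the atoms near $\theta_k^0$ by $t$ times the $\theta_k$-component of $v$. Make the prescribed change of $\pi_k$ in the heaviest atom of that group. This is feasible for small $t$, because that atom has weight at least $\pi_k^0/K-o(1)$, and $\pi_k^0/K>c_0$. Since the atoms and the group weights converge to the true ones, $h_{G_t}$ changes by $t\,s^\top v+o(t)$. Thus $h+s^\top v\in T$.

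It follows that $T=S\oplus T'$ with $T'=T\cap S^\perp$, and
$$\Pi_Tz=\Pi_Sz+\Pi_{T'}\Pi_{S^\perp}z.$$

**Step 4: Proof of (a).** By freeness and compatibility, choose a vector $\psi_k$ of test functions such that $u_{\psi_k}$ has the $n$-jet of $U$ at $\theta_k^0$ and zero $n$-jets at the other true atoms. There are no light atoms, so $A_k$ consists of the atoms near $\theta_k^0$. Then
$$M_{A_k}-\pi_k^0U(\theta_k^0)=\langle\psi_k,r_G\rangle+O(\delta(G)^{n+1})=\langle\psi_k,h_G\rangle+o(\|h_G\|).$$
Near $\pi_k^0U(\theta_k^0)$, Step 3 of Algorithm 1 is the nearest-point projection onto an embedded manifold, which is smooth. So there is a linear map $\Lambda$ on $H$ such that the merged parameter equals $\gamma_0+\Lambda h_G+o(\|h_G\|)$.

An exact-fitted measure near the truth, written with repeated atoms, is returned unchanged. Hence $\Lambda(s^\top v)=v$ for every $v$. This shows that $\mathcal I$ is nonsingular and that $\Lambda\Pi_SZ=\mathcal I^{-1}\langle s,Z\rangle\sim\mathcal N(0,\mathcal I^{-1})$. Part (a) follows with
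$$\Delta=\Lambda\,\Pi_{T'}\Pi_{S^\perp}Z,\tag{9}$$
which is independent of $\Pi_SZ$.

**Step 5: Proof of (b).** By Condition L and dominated convergence, $s_\gamma\to s$ in $L^2(P_0)$ and $\mathcal I(\gamma)\to\mathcal I$ as $\gamma\to\gamma_0$. Since $\int s_\gamma p_\gamma=0$,
$$\int s_{\hat\gamma_N}p_{\hat G_N}=\langle s_{\hat\gamma_N},\hat r-r_{\hat\gamma_N}\rangle=\langle s,\hat h\rangle-\mathcal I(\hat\gamma_N-\gamma_0)+o_P(N^{-1/2}).$$
Steps 2 and 3 give $\sqrt N\langle s,\hat h\rangle=\langle s,Z_N\rangle+o_P(1)$. Substituting in (3) proves (b).

**Step 6: Proof of (c).** Setting (F) holds by Corollary 4. Consistency on a compact parameter set follows from Wald's theorem [25]. The envelopes in Condition L exist because $p_0\ge\pi_k^0f(\cdot\mid\theta_k^0)$, and the parameter derivatives of a Gaussian density are polynomial multiples of it.

Let $K>K_0\ge2$, and suppose that $\Delta=0$ almost surely. If $z\to h\in T'$, then $\Pi_{T'}z\to h$. Since $Z$ has full support, $\Lambda$ vanishes on $T'$. Hence
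$$\Lambda h=\Lambda\Pi_Sh\quad\text{for all }h\in T.\tag{10}$$

Write $f_j=\mathcal N(m_j,\Sigma_j)$ for the $j$th true component. Fix a unit vector $e$, and put $v=\Sigma_j^{1/2}e$ and $\zeta=e^\top\Sigma_j^{-1/2}(z-m_j)$. Let $\beta$ be a two-point random variable with mean zero and variance one. Replace $f_j$ by the two-component mixture
$$\mathbb E\,\mathcal N(m_j+t\beta v,\ \Sigma_j-t^2vv^\top)=f_j\Big(1+\tfrac{t^3}6\,\mathbb E\beta^3\,\mathrm{He}_3(\zeta)+\tfrac{t^4}{24}\,(\mathbb E\beta^4-3)\,\mathrm{He}_4(\zeta)+\cdots\Big),$$
where $\mathrm{He}_n$ are the Hermite polynomials. Any remaining surplus atoms are placed as repeats of another true atom.

Both a symmetric and a slightly asymmetric $\beta$ respect the bound on the weights. So $T$ contains nonzero multiples of $h=qf_j/p_0$, for $q=\mathrm{He}_3(\zeta)$ and for $q=\mathrm{He}_4(\zeta)$.

The function $qf_j$ has vanishing moments up to order two, so moment matching gives $\Lambda h=0$. Since $\Lambda$ is injective on $S$, (10) gives $h\perp S$. Also $h\perp1$. The space spanned by $S$ and $1$ contains $Qf_l/p_0$ for every $l$ and every polynomial $Q$ of degree at most two. For $l\ne j$, the positive measure $d\nu=(f_jf_l/p_0)\,dz$ therefore satisfies
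$$\int Q\,\mathrm{He}_3(\zeta)\,d\nu=\int Q\,\mathrm{He}_4(\zeta)\,d\nu=0$$
for all such $Q$. Now use the identities
$$6\zeta=(\zeta^2-3)\,\mathrm{He}_3(\zeta)-\zeta\,\mathrm{He}_4(\zeta),\qquad3(\zeta^2-1)=\zeta\,\mathrm{He}_3(\zeta)-\mathrm{He}_4(\zeta).$$
Since $e$ is arbitrary, the normalization of $\nu$ has mean $m_j$ and covariance $\Sigma_j$. But $\nu$ is symmetric in $j$ and $l$, so it also has mean $m_l$ and covariance $\Sigma_l$. This contradicts the distinctness of the true components. ∎
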